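\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}_n(\beta)}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large COBRA without Sample Splitting:\\[2pt] The Exact Price of Reusing the Data of Stable Estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
COBRA and Gradient COBRA combine $M$ regression estimators by kernel smoothing in the space of their predictions. Their oracle inequality has a variance-type term of order $n^{-2/(M+2)}$, provided that the estimators are fitted on separate data. We determine how far this requirement can be removed. Let $M\ge2$ be fixed, assume bounded responses and predictions and the usual Lipschitz condition, and suppose that replacing one observation changes each prediction by at most $\beta\in(0,1]$. For a class of kernels $K$ containing the Gaussian and all compactly supported regular kernels, the worst-case variance-type term at bandwidth $h$, without splitting, is of exact order
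\[
\min\Big\{1,\ h^2+\frac1{nh^M}+\omega_K(\beta/h)^2\Big\},
\]
where $\omega_K$ is the modulus of continuity of $\sqrt K$. When $\sqrt K$ is Lipschitz this gives the rate $n^{-2/(M+2)}+\beta$, and we prove that no procedure which sees only the sample and the fitted estimators does better. For the window kernel of classical COBRA, the worst case is bounded away from zero at every deterministic bandwidth, and is of exact order $n^{-2/(M+2)}+\beta^{2/3}$ under the best data-driven or randomized bandwidth. The failure at a prescribed bandwidth already occurs with high-dimensional ridge regression.
\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, sample splitting, uniform stability, minimax lower bound.

\medskip
\noindent\emph{2020 Mathematics Subject Classification:} 62G08, 62C20

\section{Introduction}

An aggregation method learns from data how to combine estimators that were themselves learned from data. In most of the theory the two stages use disjoint subsamples, so that the estimators can be treated as fixed functions (see, for example, \citealp{Nem00}). Stacking uses cross-validated predictions for the same reason: an estimator evaluated at one of its training points reveals something about the response at that point \citep{Wol92,Bre96}.

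Consensual aggregation, which goes back to \citet{Moj99}, predicts at a query point by averaging over the observations that receive similar predictions from all the estimators. For $M$ regression estimators and a window kernel, \citet{cobra} bounded its risk by that of the best estimator plus a variance-type term of order $\ell^{-2/(M+2)}$, where $\ell$ is the size of a held-out sample. Gradient COBRA \citep{Has23} replaces the window by a general kernel. That paper suggests two questions. In its application to magnetospheric data the estimators had consumed the whole training set, and part of the test set was given up to keep the stages independent. Could the training set have been used again? Also, smooth kernels perform better in its experiments, whereas its bound is the same as for the window. Is there a guarantee that a smooth kernel has and the window does not?

Reuse of the sample has been studied in other settings. \citet{LB06} and \citet{Bel18} aggregate projection and affine estimators without splitting, in fixed design. The closest work on kernel smoothing is that of \citet{MRS12} on generated covariates. They obtain expansions for local linear estimates, assuming a twice differentiable kernel, a smooth design density bounded away from zero, and a uniformly consistent first stage of controlled entropy. Another approach assumes only that the first stage is stable in the sense of \citet{BE02}. \citet{FV18} found the sharp second moment of the generalization error of uniformly stable algorithms, \citet{CSA22} used stability to avoid splitting when estimating a finite-dimensional parameter, and \citet{APK19} studied the stability of stacked ensembles. To our knowledge, the cost of reusing the sample in consensual aggregation has not been determined for any kernel.

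We answer both questions for bounded, uniformly $\beta$-stable estimators, under the Lipschitz condition used by \citet{Has23} and with no condition on the design. We find the exact order of the worst-case variance-type term for every bandwidth and every kernel of a broad class. Reuse costs an additive term $\beta$ when $\sqrt K$ is Lipschitz. This is optimal among all procedures that see the sample and the fitted estimators but cannot refit them. For such procedures, the rate of Gradient COBRA thus survives the removal of the split if and only if $\beta=O(n^{-2/(M+2)})$. The window costs $\beta^{2/3}$ at best, however its bandwidth is chosen.

Section~\ref{sec:main} sets out the framework and states the bound for each kernel and the minimax bound. Data-driven and randomized bandwidths are the subject of Section~\ref{sec:band}. Section~\ref{sec:ex} applies the results to the seven kernels of \citet{Has23} and to ridge regression. Section~\ref{sec:concl} concludes, and the proofs are gathered in Section~\ref{sec:proofs}.

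\section{The kernel-based combining regression without splitting}
\label{sec:main}

\subsection{Notation}

Fix an integer $M\ge2$ and a number $L\ge3$. Let $\Dn=((X_i,Y_i))_{i=1}^n$ consist of independent copies of a couple $(X,Y)$ with law $P$ on $\mathcal X\times[-1,1]$, and let $(X,Y)$ be independent of $\Dn$. Here $\mathcal X$ is a Borel subset of $\R^d$, and $d$ is arbitrary. The regression function is $g^*(x)=\E[Y|X=x]$.

A \emph{learning rule} assigns to each sample $D$ of size $n$, in a jointly measurable way, a vector of basic estimators $\br_D=(r_{D,1},\dots,r_{D,M}):\mathcal X\to[-1,1]^M$. It is \emph{$\beta$-stable} if
\[
|r_{D,m}(x)-r_{D',m}(x)|\le\beta\quad\text{for all $x$, all $m$ and all $D,D'$ differing in one entry.}
\]
For instance, $k$-nearest neighbor regression with ties broken by index is $(2/k)$-stable. The average of any $[-1,1]$-valued estimator over all subsamples of size $k$ is $(2k/n)$-stable. We use the following notation:
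\begin{itemize}
\item $\br_n=\br_{\Dn}$: the estimators fitted on the whole sample.
\item $\mu_n$: the law of $\br_n(X)$ given $\Dn$.
\item $G_n(\br_n(X))=\E[Y|\br_n(X),\Dn]$: the best combination of the estimators.
\item $\mathcal R_{\min}=\min_{m}\E|r_{n,m}(X)-g^*(X)|^2$: the risk of the best estimator.
\item $\|\cdot\|$, $B(z,t)$, $e_1$: the Euclidean norm, an open ball and the first basis vector.
\item $c,C$: positive constants depending only on $M$, $L$ and the kernel, which may change from line to line. We write $a\asymp a'$ if $ca'\le a\le Ca'$.
\end{itemize}
For a kernel $K$ and a bandwidth $h>0$, put $K_h(z)=K(z/h)$. The combined estimator is $x\mapsto g_{n,h}(\br_n(x))$, where
\begin{equation}\label{eq:def}
g_{n,h}(z)=\frac{\sum_{i=1}^nK_h(\br_n(X_i)-z)\,Y_i}{\sum_{i=1}^nK_h(\br_n(X_i)-z)},\qquad 0/0=0 .
\end{equation}
This is the estimator of \citet{Has23} with the same sample used in both stages.

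The \emph{variance-type term} of an estimate $\hat g:\mathcal X\to\R$ is $\V(\hat g)=\E|\hat g(X)-G_n(\br_n(X))|^2$, and we write $\V(K,h)$ for $\V(g_{n,h}\circ\br_n)$. As in \citet{cobra}, orthogonality given $\Dn$ yields
\begin{equation}\label{eq:oracle}
\E|g_{n,h}(\br_n(X))-g^*(X)|^2=\E|G_n(\br_n(X))-g^*(X)|^2+\V(K,h)\le\mathcal R_{\min}+\V(K,h).
\end{equation}
Let $\Cl$ be the class of pairs formed by a law $P$ and a $\beta$-stable rule for which $G_n$ almost surely has an $L$-Lipschitz version. We call such a pair \emph{perfect} if $r_{n,1}(X)=g^*(X)$ almost surely. For a perfect pair, $G_n(z)=z_1$, $\mathcal R_{\min}=0$, and $\V$ is the quadratic risk itself.

The kernel enters through
\[
\omega_K(\delta)=\sup_{\|u-v\|\le\delta}\big|\sqrt{K(u)}-\sqrt{K(v)}\big| .
\]
Let $w(u)=(1+\|u\|)^{-(M+3)}$. A Borel function $K:\R^M\to[0,1]$ is \emph{admissible} if, for some $b,\rho,A>0$,
\begin{equation}\label{eq:adm}
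\begin{cases}
b\one_{B(0,\rho)}\le K\le Aw,\\[2pt]
\big|\sqrt{K(u)}-\sqrt{K(v)}\big|\le A\,\omega_K(\|u-v\|)\sqrt{w(u)}\quad\text{whenever }\|u-v\|\le1 .
\end{cases}
\end{equation}
The function $\omega_K$ is nondecreasing, subadditive and at most $1$. Since $\sqrt K$ drops by at least $\sqrt b/2$ over a fixed distance, subadditivity gives
\begin{equation}\label{eq:omega}
\omega_K(\delta)\ge c\min\{\delta,1\}.
\end{equation}
Every compactly supported kernel with $b\one_{B(0,\rho)}\le K\le1$ is admissible. By \eqref{eq:omega}, so are the Gaussian and $4$-exponential kernels, for which $\|\nabla\sqrt K\|\le C\sqrt w$.

\subsection{Theoretical performance}

The first result gives the price of reusing the sample at each bandwidth.

\begin{theorem}\label{thm:kernel}
Let $K$ be admissible. For all $n\ge1$, $h>0$ and $\beta\in(0,1]$,
\[
\sup_{\Cl}\V(K,h)\ \asymp\ \Psi:=\min\Big\{1,\ h^2+\frac1{nh^M}+\omega_K(\beta/h)^2\Big\}.
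\]
The lower bound already holds over the perfect pairs. Moreover, for every law $P$ and every $\beta$-stable rule, with no assumption on $G_n$,
\begin{equation}\label{eq:nolip}
\E|g_{n,h}(\br_n(X))-g^*(X)|^2\le C\,\mathcal R_{\min}+C\,\Psi .
\end{equation}
\end{theorem}

The first two terms are the usual squared bias and variance. The third arises because a training point can be displaced by $\beta$, in a direction that depends on its response. Suppose that a large cluster has kernel value $K(u)$ at the query point, and that one of the two possible responses moves this value to $K(v)$. The estimate is then off by about $(K(u)-K(v))/K(u)$. The query point can carry a mass of order $K(u)$ before its own observations outweigh the cluster. The resulting risk is of order $(K(u)-K(v))^2/K(u)$, which explains the square root.

We next compare \eqref{eq:def} with all other methods. An \emph{aggregation procedure} is a possibly randomized estimate $\hat g:\mathcal X\to\R$ built from $\Dn$ and the entire fitted function $\br_n$. It may use $\beta$ and the law of $X$, but it has no access to the learning rule. Model selection, linear aggregation and exponential weights computed on the training sample are examples.

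\begin{theorem}\label{thm:minimax}
For all $n\ge1$ and $\beta\in(0,1]$, with the infimum taken over aggregation procedures,
\begin{equation}\label{eq:minimax}
\inf_{\hat g}\,\sup_{\Cl}\V(\hat g)\ \asymp\ n^{-\frac2{M+2}}+\beta .
\end{equation}
The term $\beta$ remains if one only competes with the best basic estimator:
\begin{equation}\label{eq:ms}
\inf_{\hat g}\,\sup_{\Cl}\Big\{\E|\hat g(X)-g^*(X)|^2-\mathcal R_{\min}\Big\}\ \ge\ \frac\beta4 .
\end{equation}
An admissible kernel attains the order in \eqref{eq:minimax} with deterministic bandwidths, uniformly in $n$ and $\beta$, if and only if $\sqrt K$ is Lipschitz. In that case one can take $h=\max\{n^{-1/(M+2)},\sqrt\beta\}$.
\end{theorem}

A perturbation of size $\beta$ therefore costs $\beta$ in squared error, and not $\beta^2$. In the example behind \eqref{eq:ms}, it hides the sign of a signal of size $\sqrt\beta$, however large the sample is. That leakage of responses can be undetectable from predictions was noted, in a different setting and in qualitative form, by \citet{Jac26}.

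\section{Bandwidth estimation}
\label{sec:band}

The unfavorable pairs of Theorem~\ref{thm:kernel} depend on $h$, so a kernel without a Lipschitz square root might be rescued by tuning. A \emph{bandwidth selector} is a positive, possibly randomized function $\hat h$ of the information available to an aggregation procedure. The same $\hat h$ is used at all query points.

We call $K$ \emph{truncated} if $K(u)=K_0(u)\one_{\{|u|_*\le1\}}$, where $|\cdot|_*$ is a norm and $K_0$ is even, Lipschitz and takes values in $[b,1]$ on its unit ball, for some $b>0$. The window of classical COBRA and the compactly supported Gaussian kernel are truncated.

\begin{theorem}\label{thm:tuned}
Let $n\ge1$ and $\beta\in(0,1]$. Let $T$ be uniform on $[1,2]$ and independent of everything else.
\begin{enumerate}
\item If $K$ is truncated, then
\[
\inf_{\hat h}\,\sup_{\Cl}\V(K,\hat h)\ \asymp\ n^{-\frac2{M+2}}+\beta^{2/3},
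\]
and this order is attained by $\hat h=T\max\{n^{-1/(M+2)},\beta^{1/3}\}$. Furthermore, if $\beta\le c$ and $n\ge C\beta^{-4/3}$, there is a perfect pair for which, with probability at least $1/2$,
\begin{equation}\label{eq:allh}
\E\big[|g_{n,h}(\br_n(X))-g^*(X)|^2\,\big|\,\Dn\big]\ge c\beta^{2/3}\quad\text{simultaneously for all }h>0 .
\end{equation}
\item If $K(u)=(1-\|u\|^2)_+$ is the Epanechnikov kernel, then $\hat h=T\max\{n^{-1/(M+2)},\sqrt\beta\}$ attains the minimax order $n^{-2/(M+2)}+\beta$.
\end{enumerate}
\end{theorem}

By \eqref{eq:allh}, the cost $\beta^{2/3}$ persists even if the bandwidth is chosen with knowledge of $g^*$.

\begin{remark}
The optimal bandwidths above use $\beta$, and unrestricted cross-validation of the second stage is not a substitute. Let $X$ be atomless and let $Y$ be an independent symmetric sign, so that $g^*=0$. Let $\br_D$ equal $\beta e_1$ at training points with response $1$, and $0$ elsewhere. Take the Gaussian kernel and put $t=K(\beta e_1/h)$. A validation point with response $y$ has absolute error $2n_{-y}t/(n_y+n_{-y}t)$, where $n_{\pm1}$ count the responses in the other folds. When these counts are positive, the cross-validation error is strictly increasing in $h$. Minimizing it sends $h$ to $0$ and $g_{n,h}(0)$ to $-1$, however small $\beta$ is.
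\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{The usual kernels}

Table~\ref{tab} applies Theorems~\ref{thm:kernel}--\ref{thm:tuned} to the seven kernels used by \citet{Has23}. They fall into three classes.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Kernel}&\textbf{Formula}&$\omega_K(\delta)$&\textbf{Best fixed $h$}&\textbf{Best selector}\\
\hline
Naive (window)&$\one_{\{\max_m|u_m|\le1\}}$&$1$&$1$&$\beta^{2/3}$\\
Compact Gaussian&$e^{-\|u\|^2/2}\one_{\{\|u\|\le\rho_1\}}$&$1$&$1$&$\beta^{2/3}$\\
\hline
Epanechnikov&$(1-\|u\|^2)_+$&$\sqrt\delta$&$\beta^{2/3}$&$\beta$\\
\hline
Bi-weight&$(1-\|u\|^2)_+^2$&$\delta$&$\beta$&$\beta$\\
Tri-weight&$(1-\|u\|^2)_+^3$&$\delta$&$\beta$&$\beta$\\
Gaussian&$e^{-\|u\|^2/2}$&$\delta$&$\beta$&$\beta$\\
$4$-exponential&$e^{-\|u\|^4/2}$&$\delta$&$\beta$&$\beta$\\
\hline
\end{tabular}
\caption{The order of $\omega_K(\delta)$ for $0<\delta\le1$, and the price of reuse. The worst-case variance-type term is of exact order $n^{-2/(M+2)}$ plus the price shown.}
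\label{tab}
\end{table}

\subsection{High-dimensional ridge regression}

The terms involving $\beta$ in our lower bounds come from rules that memorize a small part of each response. Ridge regression with many irrelevant features does the same.

\begin{prop}\label{prop:ridge}
Let $h=h_n\in(0,1/2]$ satisfy $h\to0$ and $nh^M\to\infty$. For each $n$, let $X=(S,W)$, where $S$ is uniform on $\{1/2,1/2+h\}$ and $W$ is an independent, uniformly chosen basis vector of $\R^{n^4}$. Let $Y\in\{-1,1\}$ have $\E[Y|X]=S$. Let each of the $M$ basic estimators be $x\mapsto\langle\hat\theta,x\rangle$, clipped to $[-1,1]$, where $\hat\theta$ minimizes
\[
\sum_{i=1}^n(Y_i-\langle\theta,X_i\rangle)^2+\sqrt n\,\|\theta\|^2 .
\]
Then $\mathcal R_{\min}=O(1/n)$. The risk $\E|g_{n,h}(\br_n(X))-g^*(X)|^2$ is $O(h^2+1/(nh^M))$ with the Gaussian kernel, whereas its lower limit is at least $9/200$ with the naive kernel.
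\end{prop}

\section{Conclusion}
\label{sec:concl}

For bounded $\beta$-stable estimators and under the Lipschitz condition, Gradient COBRA can dispense with its sample split at an additive cost of order $\beta$. Without access to the learning rule, no aggregation procedure pays less in the worst case. Among admissible kernels with deterministic bandwidths, optimality is equivalent to the Lipschitz continuity of $\sqrt K$, and no tuning makes the original window optimal. Smooth kernels thus have a statistical advantage that the bounds for split samples do not show. We have used stability uniformly over all samples, and we leave open the corresponding rates when it holds only on average.

\section{Proofs}
\label{sec:proofs}

We begin with four lemmas. The first is a form of the covering argument of \citet{DK89}.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a probability measure on $[-1,1]^M$ and let $0<h\le1$. Then
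\[
\int\frac{\mu(dz)}{\mu(B(z,\rho h))}\le\frac C{h^M},\qquad
\sup_{z'}\int\frac{(1+\|z'-z\|/h)^{-(M+1)}}{\mu(B(z,\rho h))}\,\mu(dz)\le C .
\]
\end{lemma}

\begin{proof}
Partition $\R^M$ into congruent cubes $Q$ of diameter $\rho h/2$. If $z\in Q$ then $Q\subset B(z,\rho h)$, so $\int_Q\mu(dz)/\mu(B(z,\rho h))\le1$. At most $Ch^{-M}$ cubes meet $[-1,1]^M$, which gives the first bound. The second integral is at most $\sum_Q\sup_{z\in Q}(1+\|z'-z\|/h)^{-(M+1)}\le C$.
\end{proof}

In particular, if $\bar w(z)=\int w((z'-z)/h)\,\mu_n(dz')$, Fubini's theorem gives
\begin{equation}\label{eq:wbar}
\int\frac{\bar w(z)}{\mu_n(B(z,\rho h))}\,\mu_n(dz)\le C .
\end{equation}

The next lemma localizes the second-moment bound of \citet{FV18}: the uniform stability constant is replaced by the mean of an envelope. This is needed because a kernel weight is large only on a set of small probability. The proof uses the double centering argument, as in \citet{CSA22}. We write $\xi_i=(X_i,Y_i)$, $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_if(\xi_i)$.

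\begin{lemma}\label{lem:moment}
For each sample $D$, let $F_D$ and $H_D$ be bounded functions on $\mathcal X\times[-1,1]$, jointly measurable in $D$ and the argument. Suppose that $|F_{D'}-F_D|\le H_D$ whenever $D$ and $D'$ differ in at most two entries. Then, for $D=\Dn$,
\[
\E\big[((P_n-P)F_D)^2\big]\le\frac8n\,\E\big[P(F_D^2+H_D^2)\big]+40\,\E\big[(PH_D)^2\big].
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Put $\bar F_D=F_D-PF_D$ and $\bar H_D=H_D+PH_D$, so that $|\bar F_{D'}-\bar F_D|\le\bar H_D$ for the same pairs $D,D'$. Take an independent copy $(\xi_i')$ of the sample. Let $D^i$ be $D$ with $\xi_i$ replaced by $\xi_i'$, and let $D^{ij}$ be $D$ with both $\xi_i$ and $\xi_j$ replaced. For $i\ne j$ set
\[
U_i=\bar F_{D^i}(\xi_i),\qquad U_{ij}=\bar F_{D^{ij}}(\xi_i),\qquad R_i=\bar F_D(\xi_i)-U_i .
\]
Then $(P_n-P)F_D=n^{-1}\sum_iU_i+n^{-1}\sum_iR_i$. Since $\xi_i$ is independent of $D^i$ and $|R_i|\le\bar H_{D^i}(\xi_i)$,
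\[
\E[U_i^2]\le\E[PF_D^2],\qquad \E[R_i^2]\le4\,\E[PH_D^2].
\]
The variable $U_{ij}$ does not involve $\xi_j$, while $U_j$ and $U_{ji}$ have mean zero given all variables other than $\xi_j$. Hence $\E[U_{ij}U_j]=\E[U_{ij}U_{ji}]=0$, and likewise $\E[U_iU_{ji}]=0$. As $\xi_i$, $\xi_j$ and $D^{ij}$ are independent,
\[
\E[U_iU_j]=\E[(U_i-U_{ij})(U_j-U_{ji})]\le\E[\bar H_{D^{ij}}(\xi_i)\bar H_{D^{ij}}(\xi_j)]=4\,\E[(PH_D)^2].
\]
Comparing both $D$ and $D^i$ with $D^{ij}$ gives $|R_i|\le2\bar H_{D^{ij}}(\xi_i)$, so $\E[R_iR_j]\le16\,\E[(PH_D)^2]$. The result follows from $(s+t)^2\le2s^2+2t^2$ on expanding the two squared sums.
\end{proof}

All our upper bounds come from the third lemma, with different choices of the function $J$.

\begin{lemma}\label{lem:master}
Let $K$ be admissible, $0<h\le1$ and $\delta\ge4\sqrt M\beta/h$. Let $J:\R^M\to(0,A_J]$ be a Borel function such that
\begin{equation}\label{eq:J}
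|K(v)-K(u)|\le A_JJ(u)\quad\text{and}\quad J(v)\le A_JJ(u)\qquad\text{whenever }\|u-v\|\le\delta .
\end{equation}
Put $p(z)=\int K_h(z'-z)\,\mu_n(dz')$, $\eta(z)=\int J((z'-z)/h)\,\mu_n(dz')$ and $q=p+\eta$. Then, on $\Cl$,
\[
\V(K,h)\le C\Big(h^2+\frac1{nh^M}+\E\int\Big(\frac\eta q\Big)^2d\mu_n\Big),
\]
where $C$ also depends on $A_J$. Without the Lipschitz assumption, the bound holds with $C\mathcal R_{\min}$ added.
\end{lemma}

\begin{proof}
\emph{The population smoother.} Let $\mathcal Sf(z)=\int K_h(z'-z)f(z')\,\mu_n(dz')/p(z)$, and let $\|\cdot\|_{2}$ be the norm of $L_2(\mu_n)$. We have $p(z)\ge b\mu_n(B(z,\rho h))$ and $(1+\|u\|)^2K(u)\le A(1+\|u\|)^{-(M+1)}$. Jensen's inequality, Fubini's theorem and Lemma~\ref{lem:cover} therefore give
\[
\|\mathcal Sf\|_2\le C\|f\|_2\ \text{ for all }f,\qquad \|\mathcal Sf-f\|_2\le Ch\ \text{ for $1$-Lipschitz }f .
\]
On $\Cl$ it follows that $\|\mathcal SG_n-G_n\|_2\le Ch$. In general, with $f_m(z)=z_m$,
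\[
\|\mathcal SG_n-G_n\|_2\le C\|G_n-f_m\|_2+Ch ,
\]
and $\E\|G_n-f_m\|_2^2\le\E|g^*(X)-r_{n,m}(X)|^2$ by conditional Jensen. It remains to bound $\E\|g_{n,h}-\mathcal SG_n\|_2^2$.

\emph{Stability of the normalized weights.} Fix $x\in\mathcal X$. For a sample $D$ and $\xi=(x',y')$, set
\[
u_D(\xi)=\frac{\br_D(x')-\br_D(x)}h,\qquad p_D=P[K(u_D)],\qquad \eta_D=P[J(u_D)],\qquad q_D=p_D+\eta_D>0 .
\]
For $D=\Dn$ the last three are the values of $p,\eta,q$ at $z=\br_n(x)$. If $D$ and $D'$ differ in at most two entries, then $\|u_D-u_{D'}\|\le\delta$ everywhere. By \eqref{eq:J}, $|q_{D'}-q_D|\le C\eta_D$. Exchanging $D$ and $D'$ in this inequality gives $q_D\le Cq_{D'}$. Let $\phi$ be either $\phi_0(\xi)=1$ or $\phi_1(\xi)=y'$, and let $F_D=\phi K(u_D)/q_D$. Then
\[
|F_{D'}-F_D|\le\frac{|K(u_{D'})-K(u_D)|}{q_{D'}}+K(u_D)\frac{|q_{D'}-q_D|}{q_Dq_{D'}}
\le C\Big(\frac{J(u_D)}{q_D}+\frac{K(u_D)\eta_D}{q_D^2}\Big)=:H_D .
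\]
We have $PH_D\le C\eta_D/q_D$. Both $|F_D|$ and $H_D$ are at most $C(K+J)(u_D)/q_D$, and $K+J$ is bounded, so $P(F_D^2+H_D^2)\le C/q_D$. Let $\Delta_0$ and $\Delta_1$ be the values of $(P_n-P)F_{\Dn}$ for $\phi_0$ and $\phi_1$. By Lemma~\ref{lem:moment}, with $z=\br_n(x)$,
\begin{equation}\label{eq:Delta}
\E[\Delta_0^2+\Delta_1^2]\le C\,\E\Big[\frac1{nq(z)}+\frac{\eta(z)^2}{q(z)^2}\Big].
\end{equation}

\emph{Conclusion.} For $D=\Dn$ we have $P_n[\phi_1K(u_D)]=g_{n,h}(z)P_n[K(u_D)]$, even when the denominator in \eqref{eq:def} vanishes. We also have $P[\phi_1K(u_D)]=p(z)\mathcal SG_n(z)$. Hence
\[
p(z)\big(g_{n,h}(z)-\mathcal SG_n(z)\big)=q(z)\big(\Delta_1-g_{n,h}(z)\Delta_0\big).
\]
Since $q=p+\eta$ and both $g_{n,h}$ and $\mathcal SG_n$ are bounded by $1$,
\[
|g_{n,h}(z)-\mathcal SG_n(z)|\le|\Delta_0|+|\Delta_1|+2\eta(z)/q(z).
\]
Square this, use \eqref{eq:Delta}, and integrate over $x$ with respect to the law of $X$. Lemma~\ref{lem:cover} gives $\int q^{-1}d\mu_n\le Ch^{-M}$, which completes the proof.
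\end{proof}

The fourth lemma provides the perfect pairs used in the lower bounds.

\begin{lemma}\label{lem:memo}
Let $(Z,Y)\in[-1,1]^M\times[-1,1]$ satisfy $\E[Y|Z]=\langle Z,e_1\rangle$. Let $\|s\|\le\beta$, and let $\Gamma$ be a finite set of couples $(z,y)$ with $z+s\in[-1,1]^M$. There is a perfect pair in $\Cl$ for which, almost surely,
\[
\br_n(X)=Z,\qquad \br_n(X_i)=Z_i+s\one_\Gamma(Z_i,Y_i),
\]
where the $(Z_i,Y_i)$ are independent copies of $(Z,Y)$.
\end{lemma}

\begin{proof}
Let $X=(Z,U)$, with $U$ uniform on $[0,1]$ and independent of $(Z,Y)$. Set $\br_D(z,u)=z+s$ if $D$ contains an observation $((z,u),y)$ with $(z,y)\in\Gamma$, and $\br_D(z,u)=z$ otherwise. The prediction at $(z,u)$ always lies in $\{z,z+s\}$, so the rule is $\beta$-stable. The formulas hold because $U,U_1,\dots,U_n$ are almost surely distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
\emph{Upper bounds.} Let $\delta=4\sqrt M\beta/h$. If $h>1$ or $\delta>1$, then $\Psi\ge c$ by \eqref{eq:omega} and the bounds are trivial. Otherwise put $\varepsilon=\omega_K(\delta)$, so that $0<\varepsilon\le C\omega_K(\beta/h)$, and take
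\[
J=\varepsilon\sqrt{Kw}+\varepsilon^2w .
\]
For $\|u-v\|\le\delta$ we have $w(v)\le Cw(u)$ and $|\sqrt{K(v)}-\sqrt{K(u)}|\le A\varepsilon\sqrt{w(u)}$. These imply \eqref{eq:J} with $A_J\le C$. Let $\tau^2=\varepsilon^2\bar w/p$. By the Cauchy--Schwarz inequality,
\[
\eta/q\le\min\{1,\tau+\tau^2\}\le2\tau ,
\]
and $\int\tau^2d\mu_n\le C\varepsilon^2$ by \eqref{eq:wbar}. Lemma~\ref{lem:master} gives $\V(K,h)\le C\Psi$ on $\Cl$. Together with \eqref{eq:oracle}, it also gives \eqref{eq:nolip}.

\emph{Lower bound.} It suffices to treat the three terms separately, each time with a pair from Lemma~\ref{lem:memo}. Write
\[
\hat\nu=\frac1n\sum_iY_iK_h(\br_n(X_i)),\qquad \hat p=\frac1n\sum_iK_h(\br_n(X_i))\le1,
\]
so that $\hat\nu=g_{n,h}(0)\hat p$.

\begin{itemize}
\item \emph{The term $h^2$.} Let $t=\min\{\rho h/2,1\}$ and $\Gamma=\emptyset$. Let $(Z,Y)$ equal $(0,0)$ or $(te_1,t)$ with equal probabilities. Then $\E g_{n,h}(0)\ge\E\hat\nu\ge bt/2$, so $\V(K,h)\ge b^2t^2/8\ge c\min\{1,h^2\}$. This proves the whole lower bound when $h$ exceeds a fixed constant. We now assume $h\le h_0$, for a constant $h_0\le1$ specified below.

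\item \emph{The term $1/(nh^M)$.} Let $t=\min\{1,hn^{1/M}\}\ge h$ and $\lambda=n(h/t)^M=\max\{1,nh^M\}$. Let $\Gamma=\emptyset$, let $Z$ be uniform on $[-t/2,t/2]^M$, and let $Y=\langle Z,e_1\rangle\pm1/2$ with an independent symmetric sign. For $z$ in this cube, the variables $K_i=K_h(Z_i-z)$ satisfy $n\E K_1^2\ge c\lambda$ and $n\E K_1\le C\lambda$. Keeping only the variance given the design, and then using independence and Jensen's inequality,
\[
\E|g_{n,h}(z)-z_1|^2\ge\frac n4\,\E\frac{K_1^2}{(1+\sum_{i\ge2}K_i)^2}\ge\frac{c\lambda}{(1+C\lambda)^2}\ge c\min\Big\{1,\frac1{nh^M}\Big\}.
\]

\item \emph{The term $\omega_K(\beta/h)^2$.} Now let $\varepsilon=\omega_K(\min\{1,\beta/h\})\ge c\,\omega_K(\beta/h)$. If $\varepsilon^2<4/n$, the preceding bound suffices, so assume $\varepsilon^2\ge4/n$. Choose $u,v$ with
\[
\|u-v\|\le\min\{1,\beta/h\},\qquad \sqrt{K(u)}-\sqrt{K(v)}\ge\varepsilon/2 .
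\]
By \eqref{eq:adm}, $w(u)\ge1/(4A^2)$. Thus $\|u\|,\|v\|\le C$, and $hu,hv\in[-1,1]^M$ if $h_0$ is small enough. Put $\pi=K(u)\ge\varepsilon^2/4\ge1/n$.

With probability $\pi/2$ let $(Z,Y)=(0,0)$. Otherwise let $Z=hu$, and let $Y\in\{-1,1\}$ have mean $hu_1$. Choose $\sigma\in\{-1,1\}$ with $\sigma u_1\ge0$, and take $\Gamma=\{(hu,-\sigma)\}$ and $s=h(v-u)$. Then
\[
\sigma\E\hat\nu=\Big(1-\frac\pi2\Big)\Big(\frac{1+h|u_1|}2K(u)-\frac{1-h|u_1|}2K(v)\Big)\ge\frac{K(u)-K(v)}4\ge\frac{\varepsilon\sqrt\pi}8 .
\]
Also $\E\hat p\le2\pi$, so $\E\hat p^2\le4\pi^2+2\pi/n\le6\pi^2$. By the Cauchy--Schwarz inequality,
\[
\V(K,h)\ge\frac\pi2\,\E[g_{n,h}(0)^2]\ge\frac\pi2\cdot\frac{(\E\hat\nu)^2}{\E\hat p^2}\ge\frac{\varepsilon^2}{768}.\qedhere
\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound and optimal kernels.} If $\sqrt K$ is Lipschitz, Theorem~\ref{thm:kernel} gives $\V(K,h)\le C(n^{-2/(M+2)}+\beta)$ at the stated bandwidth. Conversely, suppose that this bound holds on $\Cl$ for some deterministic $h=h(n,\beta)$. Take $\beta$ small and $n$ so large that $n^{-2/(M+2)}\le\beta$. Theorem~\ref{thm:kernel} forces $h\le C\sqrt\beta$ and $\omega_K(\beta/h)\le C\sqrt\beta$. Hence $\omega_K(\sqrt\beta/C)\le C\sqrt\beta$ for all small $\beta$, and $\sqrt K$ is Lipschitz.

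\emph{The lower bound $n^{-2/(M+2)}$.} This is the classical bound of \citet{Sto82}. We include the argument of \citet{Ass83} because our responses are bounded. Let $k=\lceil(4n)^{1/(M+2)}\rceil$ and $a=1/(2k)$. Let $X$ be uniform on $\{1/k,\dots,1\}^M$, let $\br_D(x)=x$, and let $Y\in\{-1,1\}$ have conditional mean $a\sigma_x$ at $x$, with $\sigma_x\in\{-1,1\}$. All these pairs belong to $\Cl$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $4na^2k^{-M}\le1/4$, and hence by at most $1/2$ in total variation. Averaged over the signs, the squared error of any estimate at any grid point is therefore at least $a^2/2\ge cn^{-2/(M+2)}$.

\emph{The lower bound $\beta$.} Now let $k=\lceil2/\beta\rceil\le3/\beta$, and let $X$ be uniform on $\{1,\dots,N\}$, with $N$ to be taken large. We draw a pair at random. Let $\sigma$ be a symmetric sign, and let $S_1,\dots,S_N$ be copies of a sum $\epsilon_1+\dots+\epsilon_k$ of $k$ independent symmetric signs, all these variables being independent. Given them, let $Y\in\{-1,1\}$ have regression function $g^*(x)=\sigma S_x/k$. Let $y_D(x)$ be the sign of the first response observed at $x$ in $D$, and $0$ if there is none. Define
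\[
f_D(x)=\frac{S_x-\sigma y_D(x)}k\ \text{ clipped to }[-1,1],\qquad \br_D=(f_D,-f_D,0,\dots,0).
\]

This rule is $(2/k)$-stable, hence $\beta$-stable. Since $|g^*-\sigma f_D|\le1/k$, we have $|G_n(z)-\sigma z_1|\le1/k$ on the range of $\br_n$. Distinct points of that range have first coordinates at least $1/k$ apart. So $G_n$ is $3$-Lipschitz there, and every realization of the pair lies in $\Cl$. One of the first two estimators equals $g^*$ outside the sample, so $\mathcal R_{\min}\le n/N$.

Condition on the values of $X_1,\dots,X_n,X$, and suppose that they are distinct. This event has probability at least $1-(n+1)^2/N$. Because $\E[\epsilon_1|\sum_l\epsilon_l]=\sum_l\epsilon_l/k$, the couple $(S_{X_i},\sigma Y_i)$ has, given $\sigma$, the law of $(\sum_l\epsilon_l,\epsilon_1)$. Consequently
\[
\big(f_{\Dn}(X_i),Y_i\big)\quad\text{has the law of}\quad\Big(\frac{\epsilon_2+\dots+\epsilon_k}k,\ \sigma\epsilon_1\Big),
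\]
which does not depend on $\sigma$. At a point $x$ outside the sample, $f_{\Dn}(x)=S_x/k$. Given $\sigma$, the variables attached to different points are independent. It follows that $(\Dn,\br_n)$ is independent of $\sigma$. Since $g^*(X)=\sigma f_{\Dn}(X)$, the conditional mean squared error of any aggregation procedure is at least $\E[S_1^2]/k^2=1/k$.

For each procedure, some realization of the pair therefore satisfies
\[
\E|\hat g(X)-g^*(X)|^2\ge\Big(1-\frac{(n+1)^2}N\Big)\frac\beta3,\qquad \E|G_n(\br_n(X))-g^*(X)|^2\le\mathcal R_{\min}\le\frac nN .
\]
Taking $N$ large gives \eqref{eq:ms} and, by the triangle inequality, $\V(\hat g)\ge\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
For the upper bounds, write the proposed selector as $\hat h=Th$ and put $\delta=4\sqrt M\beta/h$. We may assume $h\le1/2$ and $\delta\le1$, since otherwise the claimed rate is at least a constant. We apply Lemma~\ref{lem:master} at each bandwidth $th$, $t\in[1,2]$, with the same $\delta$ and $J$. Denote the corresponding functions by $\eta_t$ and $q_t$. Note that $q_t(z)\ge b\mu_n(B(z,\rho h))$.

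\emph{Upper bound for truncated kernels.} Take
\[
J(u)=\delta w(u)+\exp\big(-\big||u|_*-1\big|/\delta\big).
\]
Let $\|u-v\|\le\delta$. If both points lie in the unit ball of $|\cdot|_*$, then $|K(u)-K(v)|\le C\delta w(u)$. If exactly one does, then $J(u)\ge c$. If neither does, then $K(u)=K(v)=0$. Since also $J(v)\le CJ(u)$, condition \eqref{eq:J} holds.

With $s=|u|_*$, consider $\int_1^2\exp(-|s/t-1|/\delta)\,dt$. It is at most $e^{-1/(2\delta)}$ for $s\le1/2$, at most $16\delta$ for $1/2\le s\le4$ by the substitution $t\mapsto s/t$, and at most $e^{-s/(4\delta)}$ for $s\ge4$. Thus $\int_1^2J(u/t)\,dt\le C\delta w(u)$, and
\[
\int_1^2\Big(\frac{\eta_t(z)}{q_t(z)}\Big)^2dt\le\int_1^2\frac{\eta_t(z)}{q_t(z)}\,dt\le\frac{C\delta\,\bar w(z)}{\mu_n(B(z,\rho h))}.
\]
By \eqref{eq:wbar}, $\V(K,Th)\le C(h^2+1/(nh^M)+\beta/h)$, which is of the claimed order.

\emph{Upper bound for the Epanechnikov kernel.} Take $J(u)=\delta\exp(-(\|u\|-1)_+/\delta)$. Condition \eqref{eq:J} holds because $K$ is $2$-Lipschitz and vanishes outside the unit ball. Write $K(u)+J(u)=Q(\|u\|)$, where $Q$ is Lipschitz and nonincreasing. For $s=\|u\|\ne1$,
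\[
J(u)\le\delta\big(Q(s)-sQ'(s)\big).
\]
Indeed, $Q(s)-sQ'(s)\ge1$ for $s<1$, and $-Q'(s)=J(u)/\delta$ for $s>1$. For fixed $z$, the function $t\mapsto q_t$ is nondecreasing and absolutely continuous, and Fubini's theorem gives $\eta_t\le\delta(q_t+t\,\partial_tq_t)$ for almost every $t$. Moreover $\eta_t\le C\delta\bar w$. Using one bound for each factor $\eta_t$,
\[
\int_1^2\frac{\eta_t^2}{q_t^2}\,dt\le C\delta^2\bar w\int_1^2\Big(\frac1{q_t}+\frac{2\,\partial_tq_t}{q_t^2}\Big)dt\le\frac{C\delta^2\bar w}{q_1}.
\]
By \eqref{eq:wbar}, $\V(K,Th)\le C(h^2+1/(nh^M)+\beta^2/h^2)$. This proves part 2.

\emph{Proof of \eqref{eq:allh}.} All predictions will lie on the line $\R e_1$, which we identify with $\R$. After rescaling $h$ by a constant, $K$ restricts to an even function $\kappa$ that vanishes outside $[-1,1]$ and is Lipschitz with values in $[b,1]$ on $[-1,1]$. Set
\[
N=\lceil\beta^{-1/3}\rceil,\qquad a=\frac1{2N}\asymp\beta^{1/3},\qquad s=a^3\le\beta .
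\]
We assume throughout that $a$ is smaller than a suitable constant. Let the law $\mu$ of $Z$ be Lebesgue measure on $[0,1/2]$ plus an atom of mass $a$ at each point $ja$, $1\le j\le N$. Let $Y\in\{-1,1\}$ have conditional mean $Z$. Apply Lemma~\ref{lem:memo} with the shift $s$ and $\Gamma=\{(ja,1):1\le j\le N\}$, and put $Z'=Z+s\one_\Gamma(Z,Y)$. For $x\in[0,1/2]$ define
\[
p(x)=\E\Big[\kappa\Big(\frac{Z'-x}h\Big)\Big],\qquad \nu(x)=\E\Big[\kappa\Big(\frac{Z'-x}h\Big)(Y-x)\Big].
\]
Let $\hat p$ and $\hat\nu$ be their empirical versions, so that $g_{n,h}(x)-x=\hat\nu(x)/\hat p(x)$ when $\hat p(x)>0$. We claim that for every $h>0$ there is a set $E_h$ such that
\begin{equation}\label{eq:claim}
|\nu|\ge ca^2\ \text{ on }E_h,\qquad \int_{E_h}(\nu/p)^2\,d\mu\ge ca^2 .
\end{equation}
Let $I=[1/8,3/8]$. When the window $[x-h,x+h]$ lies in $[0,1/2]$, the Lebesgue part of $\mu$ contributes nothing to $\nu(x)$, because $\kappa$ is even.

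\begin{itemize}
\item \emph{Case $h\le a/4$.} Consider the atoms $ja\in I$, of which there are at least $1/(8a)$. If $h<s$, let $E_h$ be the set of these atoms. If $h\ge s$, let $E_h$ be the union of the corresponding intervals $(ja-h,ja-h+s)$. In both cases $\mu(E_h)\ge a^2/8$. The window of a point $x\in E_h$ contains one unshifted atom and no shifted atom. The observations left at that atom have response $-1$ and total mass at least $a/4$. Hence $\nu(x)\le-ab/4$ and $p(x)\le a+2h\le2a$, which gives \eqref{eq:claim}.

\item \emph{Case $a/4<h\le1/16$.} For $x\in I$ we have $p(x)\le Ch$. Without the shift, $\nu(x)$ would equal $a\Phi(x)$, where
\[
\Phi(x)=\sum_{j\in\mathbb Z}(ja-x)\,\kappa\Big(\frac{ja-x}h\Big).
\]
The function $\Phi$ has period $a$. It jumps at the points $ja\pm h$, always upward and by at least $bh$. At most $6h/a$ terms of the sum are nonzero, so between jumps $\Phi$ is Lipschitz with constant $Ch/a$. At a jump point, either the right limit is at least $bh/2$ or the left limit is at most $-bh/2$. Since all jumps are upward, $|\Phi|\ge bh/4$ almost everywhere on an interval of length $ca$ on the corresponding side. By periodicity, $|\Phi|\ge bh/4$ on a subset of $I$ of Lebesgue measure at least $c$.

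Remove the points $x$ for which $x-h$ or $x+h$ lies in some interval $[ja,ja+s]$. They have Lebesgue measure at most $2Ns=a^2$, so the remaining set $E_h$ has measure at least $c$. For $x\in E_h$ the shift moves no atom into or out of the window, whence
\[
|\nu(x)-a\Phi(x)|\le\frac{6h}a\cdot a\cdot\frac{Cs}h\le Ca^3 .
\]
As $ah\ge a^2/4$, we obtain $|\nu(x)|\ge abh/8$ and $|\nu(x)|/p(x)\ge ca$. This gives \eqref{eq:claim}.

\item \emph{Case $h>1/16$.} Let $E_h=[0,b/1024]$. For $x\in E_h$, without the shift $\nu(x)$ would be at least $b\int_0^{1/16}z\,dz-x\ge b/1024$. At most two atoms cross an endpoint of the window, so the shift changes $\nu(x)$ by at most $2a+Cs$. Thus $\nu\ge c$ on $E_h$, while $p\le1$. This gives \eqref{eq:claim}.
\end{itemize}

We pass to the sample with the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas90}: the empirical distribution function of $n$ independent copies of a real variable is uniformly within $t$ of the true one, with probability at least $1-2e^{-2nt^2}$. Apply it with $t=n^{-1/2}$ to $Z'+2Y$, which determines $(Z',Y)$. As functions of this variable, the integrands defining $p$ and $\nu$ have total variation at most $C$, uniformly in $x$ and $h$. So with probability at least $1/2$,
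\[
|\hat p(x)-p(x)|+|\hat\nu(x)-\nu(x)|\le Cn^{-1/2}\quad\text{for all }x\in[0,1/2],\ h>0 .
\]
On $E_h$ we have $2p\ge|\nu|\ge ca^2$. If $n\ge Ca^{-4}$ with $C$ large, it follows that $|\hat\nu|\ge|\nu|/2$ and $0<\hat p\le2p$ on $E_h$, for every $h$. Then $\int|g_{n,h}(x)-x|^2\mu(dx)\ge ca^2$ by \eqref{eq:claim}, which is \eqref{eq:allh}.

\emph{Lower bound in part 1.} The term $n^{-2/(M+2)}$ comes from Theorem~\ref{thm:minimax}. For the term $\beta^{2/3}$ we may assume $\beta\le c$, because $\Cl$ increases with $\beta$. If $n\ge C\beta^{-4/3}$, it follows from \eqref{eq:allh}. Otherwise $\beta^{2/3}\le Cn^{-1/2}\le Cn^{-2/(M+2)}$, since $M\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
The vectors $W,W_1,\dots,W_n$ are distinct except on an event of probability $O(n^{-2})$, which contributes $O(n^{-2})$ to each risk. Let $\gamma=1/(1+\sqrt n)$. When they are distinct, minimizing first over the last $n^4$ coordinates of $\theta$ shows that the first coordinate of $\hat\theta$ is
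\[
\hat t=\frac{\sum_iS_iY_i}{\sum_iS_i^2+1+\sqrt n}.
\]
The unclipped predictions are then $\hat tS$ at $X$, and $\hat tS_i+\gamma(Y_i-\hat tS_i)$ at $X_i$. Since $S_i\in[1/2,1]$ and $\E[Y_i|S_i]=S_i$, we have $|\hat t|\le2$ and $\E(\hat t-1)^2=O(1/n)$. Hence $\mathcal R_{\min}=O(1/n)$.

For the Gaussian kernel, consider the following rule, defined on all samples. At $x=(s,v)$ it predicts $\hat ts+\gamma(Y_i-\hat tS_i)$, clipped to $[-1,1]$, where $i$ is the first index with $W_i=v$; the second term is omitted if there is no such index. When $W,W_1,\dots,W_n$ are distinct, this rule agrees with ridge regression at $X,X_1,\dots,X_n$. Replacing one observation changes $\hat t$ by $O(1/n)$, and the second term is at most $3\gamma$ in absolute value. The rule is therefore $O(n^{-1/2})$-stable. By \eqref{eq:nolip}, the risk is
\[
O\Big(\frac1n+h^2+\frac1{nh^M}+\frac1{nh^2}\Big)=O\Big(h^2+\frac1{nh^M}\Big).
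\]

For the naive kernel, note that $\gamma=o(h)$ and $(\hat t-1)h=o_{\mathbb P}(\gamma)$, and that clipping is inactive with probability tending to one. Consider a query point with $S=1/2$. The predictions at observations with $S_i=1/2$ are within $3\gamma$ of its own, so these observations lie in its window for large $n$. For observations with $S_i=1/2+h$, the difference of predictions is
\[
\hat th+\gamma(Y_i-\hat tS_i)=h+\gamma\big(Y_i-\tfrac12+o_{\mathbb P}(1)\big),
\]
uniformly in $i$. With probability tending to one, these observations lie in the window exactly when $Y_i=-1$. By Chebyshev's inequality for the proportions of the four values of $(S_i,Y_i)$, the estimate converges in probability to
\[
\frac{\frac12\cdot\frac12-\frac12\cdot\frac14}{\frac12+\frac12\cdot\frac14}=\frac15 ,
\]
whereas $g^*(X)=1/2$. Since $S=1/2$ with probability $1/2$, the lower limit of the risk is at least $\frac12(3/10)^2=9/200$.
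\end{proof}

\end{document}
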